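# The Order Barrier of Chunk-Parallel Test-Time Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time training (TTT) layer runs gradient descent on an inner network, one token at a time. Parallel implementations replace this loop by a few passes of linear attention or the delta rule, and reproduce it only to some order in the step size. We determine the highest order that any such method can reach.

We consider plain gradient descent on the squared loss, with $d\times d$ layers and an activation such as SiLU, GELU or tanh. A method makes $r$ passes, in each of which every chunk publishes $S$ numbers, however long the sequence is. Accuracy is worst-case, $r$ is fixed and $d$ is large. For two-layer networks, including SwiGLU, an integer $\sigma\ge3$ and $d^\sigma\ll S\ll d^{\sigma+1}$, the optimal order is exactly

$$(\sigma-2)(1+n+\dots+n^{r-1}),\qquad n=\lfloor\sigma/2\rfloor .$$

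For MLPs of any fixed depth of at least three and $d^{2n}\ll S\ll d^{2n+2}$, it is exactly $n+\dots+n^r$.

So summaries much smaller than the full Hessian yield only one order per pass. Newton's order doubling is optimal at Hessian size, and no fixed number of polynomial-size passes reaches all orders. The lower bounds are unconditional and allow randomization and arbitrary computation within chunks.

## 1 Introduction

The state of a TTT layer is the weight vector of a network that learns from the context (Sun et al., 2024; Zhang et al., 2026). If the network is linear, a whole chunk acts on the state by an affine map with $O(d^2)$ coefficients, so one parallel pass evaluates the layer exactly (Yang et al., 2024). For nonlinear networks, practical parallel methods are approximate. Mini-batch TTT is correct to first order in the step size $\eta$. FF-TTT (Anonymous, 2026) identifies the missing second-order term and recovers its output-layer part in two passes. ParaTTT (Loo et al., 2026) iterates passes of the same kind.

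These constructions leave open whether a better kernel could recover many orders at once, or all of them. *RQ: Given the number of passes and the size of a chunk's summary, to what order can sequential TTT be reproduced?*

We answer this for every integer power of $d$, and between consecutive powers, up to constant factors in the summary size. Suppose the current approximation has error $O(\eta^h)$. The best next pass reduces it to $O(\eta^{a+nh})$, where $a$ and $n$ are integers determined by the summary size and the depth. The reason is that a chunk responds to an entrance error $\delta$ through terms $\eta^i\delta^j$, and $\eta^a\delta^n$ is the leading term with too many coefficients to publish. The main work is to show that no encoding avoids these coefficients. We do this by making ordinary gradient descent compose large polynomial maps in one of its Taylor coefficients.

Our contributions, under the assumptions of Section 2.1, are:

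- **The exact barrier.** For a fixed number of passes and large $d$, we find the optimal worst-case order for two-layer networks and for deeper MLPs (Theorems 3.3 and 3.4).
- **Optimal scans.** Associative scans attain the barrier. For two layers they use the pairwise coupling of neurons to exceed what is possible for general recurrences (Section 4).
- **Finite accuracy.** For two layers, with $\log(1/\varepsilon)$ at most a small power of $d$, error $\varepsilon$ requires about $\log(1/\varepsilon)/\log d$ passes with messages of $d^{4-\Omega(1)}$ bits. With any polynomial message size, it requires about the logarithm of this number (Theorem 3.5).

## 2 Background and Related Work

### 2.1 Test-Time Training

A *block* consists of entrance weights $\theta_0$ and tokens $(k_t,v_t,q_t)$, $t=1,\dots,b$. Sequential TTT computes

$$\theta_t=\theta_{t-1}-\eta\nabla\ell_t(\theta_{t-1}),\qquad o_t=f_{\theta_t}(q_t),\qquad \ell_t(\theta)=\tfrac12\|f_\theta(k_t)-v_t\|^2. \tag{1}$$

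All layers are trained with the same constant step. We call $o_t$ a *read*. A block is *admissible* if its keys, values and queries have norm at most 1 and its entrance matrices have operator norm at most 1.

**Inner networks.** All matrices are $d\times d$. A *two-layer* network is either $W_2\phi(W_1k)$ or the gated network $W_2[\phi(W_1k)\odot W_3k]$ used by FF-TTT. A *deep* network is $W_\Lambda\phi(W_{\Lambda-1}\cdots\phi(W_1k))$ with a fixed $\Lambda\ge3$. The following holds throughout.

**Assumption 2.1 (Activation).** *The real function $\phi$ extends holomorphically to $|\operatorname{Im}u|<3/2$ and is bounded on $(-\infty,0]$. Also $\phi(0)=0$, $\phi'(0)\ne0$, and $1,\phi,\phi'$ are linearly independent.*

SiLU, GELU and tanh qualify. Such a $\phi$ is never a polynomial.

**Parallel forms.** Linear attention, the delta rule and their gated variants are associative scans with $O(d^2)$ numbers per element. FF-TTT uses two such scans. ParaTTT uses a constant number per refinement, and a two-layer variant converges geometrically under contraction conditions. Newton's method for recurrences (Lim et al., 2024; Gonzalez et al., 2025) has local quadratic convergence, but its Jacobians have $\Theta(d^4)$ entries here.

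### 2.2 Order Barriers and Lower Bounds

Classical order barriers concern a prescribed family of formulas or of derivative queries (Kung & Traub, 1974; Iserles & Nørsett, 1990). Jang & Ryu (2026) prove that Picard iteration is optimal for contractions in a derivative-oracle model. Kung (1976) limits the parallel speedup for exact evaluation of nonlinear rational recurrences. Merrill et al. (2026) show that nonlinear RNNs can solve P-complete problems, which is a conditional obstacle to parallelism.

The closest work is by Zubić et al. (2026). They turn a stack of state-space layers into a protocol that exchanges chunk summaries, and apply pointer-chasing bounds (Nisan & Wigderson, 1993) to the composition of lookup tables. We use a broadcast version of their model. Their result does not concern gradient descent or order of accuracy. Programming online gradient descent through its data appears in Chatziafratis et al. (2019). Our programs must additionally account for every power of $\eta$ and of $d$.

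## 3 The Order Barrier

### 3.1 Passes, Width and Order

**Definition 3.1 (Method).** A block is cut into consecutive *shards*, such as kernel chunks or the portions held by different devices. Every shard knows $\theta_0$, $\eta$, the cut and a shared random string. In one *pass*, all shards simultaneously broadcast a message computed from their own tokens and the messages of earlier passes. After $r$ passes, each shard outputs estimates of its reads. Local computation is unrestricted. The *error is at most* $\varepsilon$ if, with probability at least $2/3$, all estimates are within $\varepsilon$ of the reads in (1).

**Definition 3.2 (Order and width).** A method has *order* $p$ and *width* $S$ if, for every $b$ and every cut, there are $K,\eta_0>0$ with the following property. For all admissible blocks and $0<\eta\le\eta_0$, messages have at most $S\log_2(1/\eta)$ bits and the error is at most $K\eta^{p+1}$.

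A scan is one pass, since each shard can broadcast the product of its elements. Consider $r$ scans with $S$ real numbers per element, interleaved with tokenwise maps, where all operations are locally Lipschitz, including at $\eta=0$. If their error is $O(\eta^{p+1})$, then rounding the messages to that precision gives order $p$ and width at most $(p+2)S$.

### 3.2 The Optimal Order

**Theorem 3.3 (Two layers).** *Fix integers $r\ge1$ and $\sigma\ge3$, and let $n=\lfloor\sigma/2\rfloor$. There are $c,C>0$ such that, for all large $d$ and $Cd^\sigma\le S\le cd^{\sigma+1}$, the highest order of an $r$-pass method of width $S$ for either two-layer network is*

$$p(r,\sigma)=(\sigma-2)(1+n+\dots+n^{r-1}).$$

*For $\sigma=3$, the range extends down to $S\ge Cd^2$.*

**Theorem 3.4 (Three or more layers).** *Fix integers $r,n\ge1$ and $\Lambda\ge3$. There are $c,C>0$ such that, for all large $d$ and $Cd^{2n}\le S\le cd^{2n+2}$, the highest order of an $r$-pass method of width $S$ for the deep network is $n+n^2+\dots+n^r$.*

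| Width | Two layers | Three or more layers |
|---|---|---|
| $d^2\ll S\ll d^4$ | $r$ | $r$ |
| $d^4\ll S\ll d^5$ | $2(2^r-1)$ | $2(2^r-1)$ |
| $d^5\ll S\ll d^6$ | $3(2^r-1)$ | $2(2^r-1)$ |
| $d^6\ll S\ll d^7$ | $2(3^r-1)$ | $\frac32(3^r-1)$ |
| $d^7\ll S\ll d^8$ | $\frac52(3^r-1)$ | $\frac32(3^r-1)$ |

Both orders equal $h_r-1$, where

$$h_0=1,\qquad h_\rho=a+nh_{\rho-1}. \tag{2}$$

Here $a=\sigma-1-n$ for two layers and $a=1$ for deep networks. In both cases $1\le a\le n$. The algorithms are proved correct in Appendices A.1–A.2, and the lower bounds in Appendices A.3–A.7.

**No exact chunkwise form.** An exact form built from $r$ locally Lipschitz scans with at most $d^\sigma$ numbers per element would have order $h_r$ at width $O(d^\sigma)$. The theorems exclude this for every fixed $r$ and $\sigma$ once $d$ is large.

### 3.3 Finite Accuracy

The constants in Definition 3.2 may depend arbitrarily on $d$ and $b$. The next result has no such constants.

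**Theorem 3.5 (Passes needed for error $\varepsilon$).** *Consider either two-layer network. Fix an integer $\sigma\ge3$, $\delta\in(0,1]$ and $\tau>0$. There is $C$ such that the following holds for all large $d$ and all $\varepsilon\in(0,1)$ with $\log(1/\varepsilon)\le d^{\delta/(4\sigma+4)}$.*

*Suppose a method makes $r\ge1$ passes with messages of at most $d^{\sigma+1-\delta}$ bits. Suppose its error is at most $\varepsilon$ for every admissible block with $b\le d^C$, every cut and every $0<\eta\le\tau/b$. Then*

$$p(r,\sigma)+1\ \ge\ \frac{\log(1/\varepsilon)}{C\log d}.$$

The proof is in Appendix A.8. For $\sigma=3$ the left side is $r+1$. For $\sigma\ge4$ it is at most $\sigma n^r$.

For example, let $\varepsilon=\exp(-d^\gamma)$ with $\gamma>0$ small. Messages of $d^{4-\delta}$ bits then require $\Omega(d^\gamma/\log d)$ passes, and polynomial messages require $\Omega(\log d)$. In exact arithmetic and for $b\eta$ below a constant, the scans of Section 4 reach this error in $O(d^\gamma)$ passes for $\sigma=3$ and $O(\log d)$ passes for $\sigma=4$.

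## 4 Scans That Attain the Barrier

### 4.1 Scanning Truncated Series

Write $T_t(\theta)=\theta-\eta\nabla\ell_t(\theta)$. Suppose token $t$ knows the Taylor polynomials $\hat\theta_{t-1}$ and $\hat\theta_t$ of its two states, of degree below $h$ in $\eta$. Initially $h=1$ and both equal $\theta_0$. An entrance error $\delta$ propagates across tokens $s+1,\dots,t$ by the formal series

$$R_{s,t}(\eta,\delta)=T_t\circ\dots\circ T_{s+1}(\hat\theta_s+\delta)-\hat\theta_t. \tag{3}$$

Give $\eta$ weight 1 and each coordinate of $\delta$ weight $h$. Discard all terms of weight at least $a+nh$.

**Proposition 4.1 (One scan).** *The truncated series compose associatively, and their prefix products determine every $\theta_t$ modulo $\eta^{a+nh}$. Apart from $\delta$ itself, a retained term $\eta^i\delta^j$ has $i\ge1$, and either $j\le n-1$ or $i+j\le a+n-1$.*

For $a=1$ this uses $O(D^n)$ numbers per element, for any smooth small-step recurrence on $\mathbb R^D$. Theorem 3.4 therefore also gives the optimal order for general-purpose methods.

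### 4.2 Pairwise Interactions

A *neuron* of a two-layer network consists of a row of $W_1$, the corresponding row of $W_3$ if present, and the corresponding column of $W_2$. The squared loss couples neurons only in pairs, so each factor of $\eta$ brings in at most one new neuron.

**Lemma 4.2 (Sparse responses).** *For a two-layer network and fixed $i,j$, the coefficient tensor of $\eta^i\delta^j$ in (3) is supported on $O(d^{2+j+\min(i,j)})$ positions. These positions do not depend on the interval or on the tokens.*

**Relation to existing iterations.** For $(a,n)=(1,1)$ the scan is Picard iteration, and for $(1,2)$ it is Newton's method, both on truncated series. Doubling the precision of a power series this way is classical (Brent & Kung, 1978). Lemma 4.2 is what permits $a>1$.

## 5 Why No Method Does Better

### 5.1 Register Programs

Write the network as $F(Ak;\omega)$, where $A$ is the first layer and $\omega$ holds the other weights. In the gated case, $A$ stacks $W_1$ and $W_3$. Each hidden unit has $g\in\{1,2\}$ preactivations.

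We use $m$ hidden units and choose $\omega_0$ so that $F(\cdot\,;\omega_0)$ ignores the others. Let $\psi(u)=\nabla_u\frac12\|F(u;\omega_0)\|^2$ for $u\in\mathbb R^{gm}$.

A *register program* acts on a $gm\times m'$ matrix $X$ of power series in $\eta$, initially zero. A *step* $(u,\alpha,\kappa)$, where $\alpha^\top\kappa=0$, performs

$$X\leftarrow X-\eta\,\psi(u+X\kappa)\,\alpha^\top. \tag{4}$$

A *probe* $(u,\kappa)$ returns the first coordinate of $F(u+X\kappa;\omega_0)$.

Gradient descent has neither separate read and write keys nor frozen upper layers. Polynomial extrapolation supplies both.

**Lemma 5.1 (Extrapolation).** *Let $h,B\ge1$ and $gm+2m'\le d$. Suppose all steps and probes have $\|u\|\le\frac12$ and $\|\alpha\|,\|\kappa\|\le B$, and the matrices in $\omega_0$ have norm at most 1. Then the $\eta^h$ coefficient of each probe is a linear combination of $\eta^h$ coefficients of reads in $(h+1)^3$ admissible blocks.*

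*In each block, a step becomes a fixed number of consecutive tokens, at most $h+1$, that depend only on that step. A probe becomes one token. The weights of the combination depend only on $h$ and $B$, and their absolute sum is $(2hB)^{O(h)}$.*

### 5.2 Composing Polynomial Maps

Let $N=\lfloor d/(8n(r+1))\rfloor$, and arrange $V=nN^2$ variables in $n$ arrays of size $N\times N$. Let $\mathcal M_a$ be the set of products of one entry from each array, in which the entries of arrays $a,\dots,n$ have the same row index. Then $|\mathcal M_a|=N^{n+a}$. An *$\mathcal M_a$-map* has $V$ output coordinates, each a linear combination of $\mathcal M_a$.

**Proposition 5.2 (Compilation).** *Consider a two-layer network with $N\ge1$. Let $x_0\in[0,1]^V$, and let $P_1,\dots,P_r$ be $\mathcal M_a$-maps with coefficients in $[0,1]$. There is a register program in $r+1$ consecutive parts, depending only on $x_0,P_1,\dots,P_r$ respectively, followed by fixed probes. Fixed linear combinations of these probes equal*

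$$\eta^{h_r}\big(P_r\circ\dots\circ P_1(x_0)+O(\eta)\big).$$

*Lemma 5.1 applies with $B=O(d)$. Each part has a fixed length $d^{O(1)}$, and each combination has absolute weight sum $O(\sqrt d)$. These constants depend only on $n$ and $\phi$.*

### 5.3 Polynomial Pointer Chasing

**Lemma 5.3.** *Let $Q\ge2^{4n}$ be prime, $N\ge4r$, $1\le a\le n$ and $M=|\mathcal M_a|$. Player 0 holds $x_0\in\mathbb F_Q^V$. For $1\le\rho\le r$, player $\rho$ holds an $\mathcal M_a$-map $P_\rho$ over $\mathbb F_Q$. The inputs are uniform and independent, and $x_\rho=P_\rho(x_{\rho-1})$.*

*Suppose a deterministic protocol has $r$ rounds of simultaneous $L$-bit broadcasts, $L\ge1$, and a function of its transcript equals $x_r$ with probability at least $1/2$. Then*

$$L>\frac{MN^2\log_2Q}{512\,r^2}.$$

For fixed $r$ and $n$, this is a constant fraction of the description of a whole map. A method of order $h_r$ reveals the coefficient in Proposition 5.2, and so it must communicate this much.

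## 6 Discussion

**What existing kernels can achieve.** Any method made of $r$ linear-attention or delta-rule passes with $O(d^2)$ summaries has order at most $r$ on these networks, for large $d$. This remains true with learned corrections between passes. It also holds with sketched or low-rank Hessians of total size $o(d^4)$. In particular, no redesign of the two passes of FF-TTT at their present size makes its reads accurate to third order.

**Limitations.** The bounds are worst-case, and the hard blocks have polynomially many tokens in $d$. They do not constrain a method that exchanges all tokens, as full softmax attention does. Order is a small-step notion, so an exact delta-rule solve can still help at large steps without raising it. We study fidelity to (1), and make no claim about downstream loss or about inner optimizers with momentum or normalization.

## 7 Conclusion

For the networks studied here, the optimal order of chunk-parallel TTT follows the recursion $h\mapsto a+nh$. The summary size fixes $n$, and the depth affects only $a$. The order grows linearly with the number of passes until summaries are as large as the Hessian, and exponentially from then on.

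## A Theoretical Results and Proofs

**Conventions.** Logarithms have base 2, and $e_c$ is a standard basis vector. A *measure* is a finitely supported signed measure, and $\mu(f)$ is the integral of $f$. On finitely many linearly independent analytic functions, a measure supported in any given ball can take any prescribed integrals. This is because the evaluation vectors at points of the ball span the whole space.

### A.1 Proof of Proposition 4.1

Since $\hat\theta_s=\theta_s+O(\eta^h)$ for every $s$, we have $R_{s,t}(\eta,0)=O(\eta^h)$. So every term of $R_{s,t}$ has weight at least $h$.

Substituting such a series for $\delta$ cannot lower any weight. Changing either factor of a composition in weights at least $a+nh$ therefore changes the result only in those weights. Hence composition followed by truncation is associative.

By (3), $R_{t,u}\circ R_{s,t}=R_{s,u}$ and $R_{0,t}(\eta,0)=\theta_t-\hat\theta_t$. Token $t$ can form $R_{t-1,t}$. Its exclusive and inclusive prefix products give $\theta_{t-1}$ and $\theta_t$ modulo $\eta^{a+nh}$.

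Finally, $R_{s,t}(0,\delta)=\delta$. A retained term with $j\ge n$ satisfies $i+j\le i+(j-n)h+n<a+n$. ∎

### A.2 Proof of Lemma 4.2 and the Upper Bounds

Expand $T_t\circ\dots\circ T_{s+1}(\theta)=\sum_i\eta^i\Phi_i(\theta)$. We claim that the component of $\Phi_i$ at neuron $l$ is a sum of functions, each depending on neuron $l$ and at most $i$ others. This holds for the empty composition.

Append one token. Its gradient at neuron $l$ is a sum of functions $\Gamma$ of two neurons $l,l'$. Its contribution at order $\eta^i$ is a sum of products. Each product consists of a derivative of $\Gamma$ and components of $\Phi_{i_1},\Phi_{i_2},\dots$ at $l$ or $l'$, with $i_1+i_2+\dots=i-1$. By induction, each resulting summand involves $l$, $l'$ and at most $i-1$ further neurons. This proves the claim.

The coefficient of $\eta^i\delta^j$ in (3), for $j\ge1$, is a combination of derivatives of $\Phi_0,\dots,\Phi_i$ that include the $j$ directions of the monomial. So a monomial that occurs involves at most $\min(i,j)$ neurons besides that of the output coordinate. There are $O(d^2)$ output coordinates, $O(d^{\min(i,j)})$ choices of these neurons, and $O(d)$ choices for each of the $j$ factors. This proves the lemma. ∎

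**Counting.** If $a=1$, Proposition 4.1 leaves only $j\le n-1$ besides the identity term. An element then has $O(d^{2n})$ numbers. This covers deep networks, and gives $O(d^2)$ for $\sigma=3$.

For two layers in general, terms with $j\le n-1$ have $O(d^{2n})\le O(d^\sigma)$ coefficients. The other retained terms have $i+j\le\sigma-2$, so Lemma 4.2 again gives $O(d^\sigma)$.

**Rounding.** After $r$ scans, evaluate $f$ at the resulting polynomials $\hat\theta_t$. The error is $O(\eta^{h_r})$. The scans store only the prescribed coefficient positions, do not depend on the numerical value of $\eta$, and use smooth operations. Rounding their messages to within $\eta^{h_r}$ thus preserves the error bound. For small $\eta$ it takes at most $(h_r+1)\log(1/\eta)$ bits per number. So order $h_r-1$ is attained in both theorems. ∎

### A.3 Proof of Lemma 5.1

**The blocks.** Let $A_0$ copy the first $gm$ key coordinates to the preactivations of the $m$ chosen units, and vanish on the other coordinates. Take

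$$z,\lambda\in\{0,\dots,h\},\qquad y\in\{0,y_1,\dots,hy_1\},\qquad y_1=1/(8h^2B^2).$$

Define, padding with zeros,

$$k(u,\alpha,\kappa)=\Big(u,\ \sqrt{y/2}\,(\alpha+\kappa),\ \sqrt{yz/2}\,(\alpha-\kappa)\Big).$$

Its squared norm is at most $\frac14+y(1+z)B^2\le\frac12$.

Replace each step by one token with key $k(u,\alpha,\kappa)$, followed by $\lambda$ tokens with key $k(u,0,\kappa)$. These tokens have zero queries. Replace each probe by a token with zero key and query $k(u,0,\kappa)$. All values are zero. The resulting blocks are admissible.

**Freezing the upper layers.** Put $\mathcal L=\frac12\|F\|^2$. Under (1), the preactivations $\tilde u_t=A_{t-1}k_t$ satisfy

$$\tilde u_t=u_t-\eta\sum_{s<t}(k_s^\top k_t)\nabla_u\mathcal L(\tilde u_s;\omega_{s-1}),\qquad \omega_t=\omega_{t-1}-\eta\nabla_\omega\mathcal L(\tilde u_t;\omega_{t-1}).$$

Query preactivations are given by the same sum with $k_s^\top q_t$. The inner products equal $u_s^\top u_t+yG_{st}$, where

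$$G_{st}=\tfrac12(\alpha_s+\kappa_s)^\top(\alpha_t+\kappa_t)+\tfrac z2(\alpha_s-\kappa_s)^\top(\alpha_t-\kappa_t).$$

A read is therefore a power series in the two variables $\eta$ and $\eta y$. Its $\eta^h$ coefficient is a polynomial in $y$ of degree at most $h$. The coefficient of $y^h$ uses only the second variable. It is thus the $\eta^h$ coefficient of the read in the system

$$\tilde u_t=u_t-\eta\sum_{s<t}G_{st}\,\psi(\tilde u_s),\qquad\omega_t=\omega_0. \tag{5}$$

We extract it by an $h$-th difference in $y$.

**Separating reads from writes.** The extracted coefficient is a polynomial of degree at most $h$ in the $G_{st}$, and hence in $z$. Extrapolate to $z=-1$, where

$$G_{st}=\alpha_s^\top\kappa_t+\kappa_s^\top\alpha_t.$$

The $\lambda$ repeated tokens now have $G_{st}=0$ among themselves. They all see the same preactivation and act as one token of weight $\lambda$. So the coefficient is a polynomial of degree at most $h$ in $\lambda$. Extrapolate to $\lambda=-1$.

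**The resulting system.** Each step is now a pair of tokens with weights $c_s=+1$ and $c_s=-1$. Equation (5) becomes $\tilde u_t=u_t+X\kappa_t+X'\alpha_t$, where

$$X=-\eta\sum_{s<t}c_s\psi(\tilde u_s)\alpha_s^\top,\qquad X'=-\eta\sum_{s<t}c_s\psi(\tilde u_s)\kappa_s^\top.$$

Suppose $X'=0$ before a pair. The first token sees $u+X\kappa$ and performs (4). The second sees the same preactivation, because $\alpha^\top\kappa=0$ and its own $\alpha$ is zero. It leaves $X$ unchanged and restores $X'=0$. By induction the system executes the program, and its reads are the probes.

The difference in $y$ has absolute weight sum at most $(2/y_1)^h$. Each extrapolation from $\{0,\dots,h\}$ to $-1$ has absolute weight sum below $2^{h+1}$. ∎

### A.4 Proof of Proposition 5.2

Let $\chi(x)=\phi(x)$, or $\chi(x)=\phi(x_1)x_2$ in the gated case. Give $W_2$ the entry $d^{-1/2}$ in the first $m$ positions of its first row, and zeros elsewhere. The first output and the gradient at unit $i$ are then

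$$d^{-1/2}\sum_{l\le m}\chi(u_l),\qquad \psi_i(u)=d^{-1}\nabla\chi(u_i)\sum_{l\le m}\chi(u_l).$$

We index the rows of $X$ by units, so that each entry has $g$ components. Between instructions only the first component will be nonzero, and we identify the entry with it.

By Assumption 2.1, the functions $1,\chi,\partial_1\chi,\dots,\partial_g\chi$ are linearly independent, and no $\partial_1^s\chi$ is constant. Choose measures on the ball of radius $1/4$ with

$$\mu(1)=\mu(\chi)=0,\quad\mu(\nabla\chi)=e_1,\qquad\nu_s(1)=0,\quad\nu_s(\partial_1^s\chi)=1\quad(0\le s\le n).$$

**A product instruction.** Let $j\ne l$ be rows, and let $c,c_1,\dots,c_s$ be distinct columns with $X_{j,c_i}=0$ for all $i$. For $|\gamma|\le1$ we implement

$$X_{j,c}\leftarrow X_{j,c}+\eta\gamma\prod_{i=1}^sX_{l,c_i}\,(1+O(\eta)), \tag{6}$$

leaving all other entries exactly unchanged.

Perform one step for every sign vector $\varsigma\in\{\pm1\}^s$, every atom $x$ of $\mu$ and every atom $w$ of $\nu_s$. In that step, $u$ equals $x$ at unit $j$, equals $w$ at unit $l$, and vanishes elsewhere. Set

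$$\kappa=\sum_i\varsigma_ie_{c_i},\qquad\alpha=-\gamma d\,2^{-s}\Big(\prod_i\varsigma_i\Big)\mu(\{x\})\nu_s(\{w\})\,e_c.$$

Only column $c$ is written. So for each $\varsigma$, the vector $\xi=X\kappa$ stays fixed during the instruction, and $\xi_j=0$. Integrate $d\,\psi(u+\xi)$ against $\mu\otimes\nu_s$:

- At a unit other than $j$ and $l$, every summand is independent of $x$ or of $w$, and integrates to zero.
- At unit $l$, the dependence on $x$ is through $1$ and $\chi(x)$, which $\mu$ annihilates.
- At unit $j$, only $\nabla\chi(x)\chi(w+\xi_l)$ survives. It gives $e_1\Omega(\xi_l)$, where $\Omega(t)=\nu_s(\chi(\cdot+te_1))$ and $\Omega^{(s)}(0)=1$.

The total increment at $(j,c)$ is therefore

$$\eta\gamma\,2^{-s}\sum_\varsigma\Big(\prod_i\varsigma_i\Big)\,\Omega\Big(\sum_i\varsigma_iX_{l,c_i}\Big).$$

The signed average keeps exactly the monomials that are odd in every $X_{l,c_i}$. The lowest is their product, with coefficient 1. All entries of $X$ are $O(\eta)$, so (6) follows. Repeating the instruction with $-\gamma$ cancels it exactly, provided its sources are unchanged.

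**Layout.** Reserve $r+1$ registers, each consisting of $n$ arrays of size $N\times N$. Every array has its own columns. Within a register, arrays $a,\dots,n$ share their rows. All other row sets are disjoint. Add $a-1$ work columns. Then $gm+2m'\le4n(r+1)N+2n\le d$.

**The program.** Part 0 uses (6) with $s=0$ to write $\eta x_0$ into register 0.

Part $\rho$ treats each output coordinate and each monomial of $P_\rho$ in turn, including those with coefficient zero. It follows the compute-and-undo pattern of Ben-Or & Cleve (1992). Let $\gamma$ be the coefficient, and let $l$ be the common row of the factors from arrays $a,\dots,n$ of register $\rho-1$.

1. Copy the other $a-1$ factors into the work columns of row $l$, using (6) with $s=1$.
2. Apply (6) with $s=n$ and coefficient $\gamma$, from row $l$ to the output entry in register $\rho$.
3. Cancel the copies.

In every instruction, the layout makes the target row vanish in the source columns. The net effect is to add $\gamma\eta^a(1+O(\eta))$ times the monomial. By (2) and induction, register $\rho$ ends with

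$$\eta^{h_\rho}\big(P_\rho\circ\dots\circ P_1(x_0)+O(\eta)\big).$$

**Probes.** To read the entry $(j,c)$ of register $r$, probe with $\kappa=e_c$ and with $u$ equal to an atom of $\mu$ at unit $j$ and zero elsewhere. Integrating against $\sqrt d\,\mu$ gives $X_{j,c}+O(X_{j,c}^2)$. The size bounds follow from the construction. ∎

### A.5 Proof of Lemma 5.3

Call a set $Y\subseteq\mathbb F_Q^V$ *small* if $|Y|\le Q^{V-N^2/4}$.

**Independent evaluations.** We first show that a set $Y$ that is not small contains at least $M/2$ points at which a uniform $\mathcal M_a$-map takes independent uniform values. The argument uses standard monomials, as in Nie & Wang (2015).

Fix a monomial order. Call a monomial *standard* if, as a function on $Y$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $Y$, so there are $|Y|$ of them. Their exponents are below $Q$, and their divisors are standard.

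At most $2^VQ^{V-N^2/2}\le Q^{V-N^2/4}$ monomials with exponents below $Q$ omit more than $N^2/2$ variables. So some standard monomial omits at most $N^2/2$ variables. Each variable occurs in a fraction $N^{-2}$ of $\mathcal M_a$. Hence at least half of $\mathcal M_a$ divides this monomial and is standard.

The evaluation matrix of $\mathcal M_a$ on $Y$ thus has rank at least $M/2$. Points with linearly independent evaluation vectors have the required property.

**Dense families have few bad points.** Put $\beta=1/(8r)$ and $\Delta=N^2\log Q/(64r)$, so that $\Delta\ge1$. Call a family $\mathcal F$ of $\mathcal M_a$-maps *dense* if its density exceeds $2^{-M\Delta/2}$. Call $y$ *bad* for $\mathcal F$ if $\Pr_{P\in\mathcal F}[P(y)\in Z]\ge\beta$ for some small $Z$.

At a bad point, the entropy of $P(y)$ is at most

$$1+V\log Q-\beta\tfrac{N^2}4\log Q\le V\log Q-\Delta.$$

Suppose the bad set of a dense family were not small. Choose $J\ge M/2$ bad points as in the previous paragraph. By subadditivity, their values have joint entropy at most $JV\log Q-J\Delta$. By density, it exceeds $JV\log Q-M\Delta/2$. This is a contradiction, so the bad set of a dense family is small.

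**Following the protocol.** Suppose $L\le M\Delta/(8r)$, which is the negation of the claimed bound. Let $\Pi_\rho$ be the transcript of the first $\rho$ rounds. Given $\Pi_\rho$, the inputs are independent, and each is uniform on the inputs consistent with its player's messages. Let $\mathcal F_\rho$ be this set for player $\rho$.

With the other inputs fixed, $\Pi_\rho$ takes at most $2^{rL}$ values, and its fibres are the sets $\mathcal F_\rho$. So

$$\Pr[\mathcal F_\rho\text{ is not dense}]\le2^{rL-M\Delta/2}\le2^{-3rL}\le\beta.$$

Let $Z_\rho$ be the bad set of $\mathcal F_\rho$ if that family is dense, and the empty set otherwise. It is small, and it is determined by $\Pi_{\rho-1}$ and $P_\rho$. Let $Z_{r+1}$ be the singleton containing the protocol's answer. For $\rho\le r$, let $E_\rho$ be the event that $\mathcal F_\rho$ is dense and $x_{\rho-1}\notin Z_\rho$.

Since $x_0$ is independent of $Z_1$, we have $\Pr[x_0\in Z_1]\le Q^{-N^2/4}\le\beta$.

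For $1\le\rho\le r$, condition on $\Pi_\rho$ and on all inputs except $P_\rho$. This fixes $x_{\rho-1}$, $Z_{\rho+1}$ and whether $E_\rho$ holds. It leaves $P_\rho$ uniform on $\mathcal F_\rho$. By the definition of a bad point,

$$\Pr[E_\rho\text{ and }x_\rho\in Z_{\rho+1}]\le\beta.$$

Induction gives $\Pr[E_\rho\text{ fails}]\le2\rho\beta$. The answer is therefore correct with probability at most $(2r+1)\beta\le3/8$, a contradiction. ∎

### A.6 Lower Bound in Theorem 3.3

**The reduction.** Write $h=h_r$, so $h\ge r+1$. Take an instance of Lemma 5.3. Represent each entry of $x_0$ and each coefficient by an integer in $[0,Q)$, and divide it by $Q$. Let $\bar x$ be the resulting real composition.

The maps are homogeneous of degree $n$. So $Q^w\bar x$ is an integer vector congruent to $x_r$ modulo $Q$, where $w=1+n+\dots+n^r\le h$. An estimate of $\bar x$ with entrywise error below $Q^{-h}/2$ therefore determines $x_r$.

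Apply Proposition 5.2 and Lemma 5.1. In each resulting block, the tokens of part $\rho$ form a shard held by player $\rho$. The probes form a last shard. That shard is public, so its messages and outputs are functions of the transcript and the shared randomness.

Given an $r$-pass method, the players run it in parallel on all $(h+1)^3$ blocks, at each of the steps $\eta_1,2\eta_1,\dots,2h\eta_1$. They repeat each run $O(\log h)$ times and take entrywise medians. With probability at least $1/2$, all medians meet the method's error bound. This takes $r$ rounds and $O(h^5)$ runs.

For each read, they interpolate the $2h$ values by a polynomial of degree $2h-1$ and take its $\eta^h$ coefficient. By Lagrange's formula, this operation amplifies errors by at most

$$(2h+1)^{2h}\eta_1^{-h}. \tag{7}$$

The linear combinations of Lemma 5.1 and Proposition 5.2 then give an estimate of $\bar x$. Suppose its error is below $Q^{-h}/2$ whenever the medians are accurate. After fixing the shared randomness by averaging, Lemma 5.3 shows that the method's message length $L$ satisfies

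$$L\ge c_0\,MN^2\log Q/h^7, \tag{8}$$

where $c_0>0$ is an absolute constant.

**Applying it to order.** Suppose the method has order $h$ and width $S$. Fix $d$ with $N\ge4r$, and let the prime $Q$ tend to infinity with $\eta_1=Q^{-2h}$. The block lengths, the cuts and the weights in Lemma 5.1 and Proposition 5.2 do not depend on $Q$.

Admissible blocks of a given length form a compact set. So each accurate output is within $O(\eta_1^{h+1})$ of the degree-$h$ Taylor polynomial of the read, uniformly over instances. By (7), the estimate of $\bar x$ has error $O(\eta_1)=o(Q^{-h})$.

Thus (8) applies with $L\le2hS\log Q$. Since $MN^2=N^{n+a+2}=N^{\sigma+1}$, we obtain

$$S\ge c_0N^{\sigma+1}/(2h^8)=\Omega(d^{\sigma+1}).$$

For $c$ small enough, width $cd^{\sigma+1}$ therefore permits order at most $h_r-1$. ∎

### A.7 Lower Bound in Theorem 3.4

Here (2) has $a=1$, and we again write $h=h_r$. We compile all $\mathcal M_n$-maps, so $M=N^{2n}$, at a cost of one factor of $\eta$ per map.

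**The network.** For $0<\zeta\le d^{-1/2}$, give $W_2$ the entry $\zeta$ in the first $m$ positions of its first row, and zeros elsewhere. Let every later matrix be $e_1e_1^\top$. The first output is $G(\zeta s)$ and the others vanish, where

$$s=\sum_{l\le m}\phi(u_l),\qquad G=\phi^{\circ(\Lambda-2)}.$$

We have $G(0)=0$ and $G'(0)\ne0$. The function $H=G^2/2$ is analytic, nonconstant and bounded on $(-\infty,0]$, so it is not a polynomial. Fix $k\ge n$ with $H^{(k+1)}(0)\ne0$. Then

$$\psi_i(u)=\phi'(u_i)\sum_{p=0}^{k}\zeta^{p+1}H^{(p+1)}(0)\frac{s^p}{p!}+O(\zeta^{k+2}). \tag{9}$$

The remainder bound also holds for any fixed number of derivatives in $u$.

**The instruction.** Give every array its own rows and columns, and add $k$ spare rows. For large $d$, we have $m+2m'\le d$. Take $\mu$ and $\nu_0$ as in Appendix A.4 with $\chi=\phi$, now supported within $1/(2\sqrt{k+1})$ of zero.

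Consider a target $(j,c)$, a coefficient $\gamma$, and sources $(l_i,c_i)$. There is either one source in each array of the preceding register, or no source at all. Set $\kappa=\sum_ie_{c_i}$. Place $\mu$ on row $j$ and on each source row. Place $\nu_0$ on enough spare rows to make $k+1$ selected rows in total. For each atom $u$ of the product measure, perform a step whose $\alpha$ is $-\gamma e_c$ times the mass of that atom.

Since column $c$ is not read, these steps add exactly $\eta\gamma\,\vartheta\,\Psi_\zeta(X\kappa)$ to it, where

$$\vartheta=\zeta^{k+1}H^{(k+1)}(0),\qquad\Psi_\zeta(\xi)=\vartheta^{-1}\int\psi(u+\xi).$$

Expand the powers of $s$ in (9). All our measures annihilate constants, so a term survives integration only if it depends on all $k+1$ selected rows. This requires $p=k$, a selected row $i$, and the product of $\phi$ over the other $k$ selected rows. Hence $\Psi_\zeta=\Psi_0+O(\zeta)$, with derivatives, where $\Psi_0$ consists of these surviving terms.

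Suppose $\xi$ vanishes on row $j$ and on the spare rows. Every component of $\Psi_0(\xi)$ at a selected row other than $j$ then contains the factor $\mu(\phi)=0$. The component at $j$ is

$$\prod_i\mu\big(\phi(\cdot+\xi_{l_i})\big)=\prod_i\xi_{l_i}\big(1+O(\xi_{l_i})\big).$$

In the program run with $\Psi_0$, the layout ensures this condition on $\xi=X\kappa$, and it gives $\xi_{l_i}=X_{l_i,c_i}$. One instruction per monomial therefore computes the composition, with $a=1$ and with step $\vartheta\eta$.

**Conclusion.** Read the last register with the probes of Appendix A.4, integrated against $\mu$. The probe function is $\zeta(G'(0)s+O(\zeta))$. Each $\eta^h$ coefficient is a polynomial in the coefficients $\gamma$ and in finitely many derivatives of $\Psi_\zeta$ and of the probe function. So these coefficients form the vector

$$\vartheta^h\zeta\,G'(0)\big(\bar x+O(\zeta)\big),$$

uniformly over instances.

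Run the reduction of Appendix A.6 with $\zeta=Q^{-2h}$ and $\eta_1=\zeta^{(k+1)h+2}$. A method of order $h$ estimates this vector to within $O(\eta_1)$, uniformly in $\zeta$, because all the blocks are admissible. It therefore estimates $\bar x$ to within $O(\zeta)=o(Q^{-h})$.

Since $\log(1/\eta_1)=O(\log Q)$, inequality (8) gives $S=\Omega(N^{2n+2})=\Omega(d^{2n+2})$. ∎

### A.8 Proof of Theorem 3.5

Constants in this section depend only on $\sigma,\delta,\tau$ and $\phi$.

**Analyticity in the step.** Consider complex weights within Frobenius distance 1 of an admissible $\theta_0$. Every preactivation then has modulus at most 2 and imaginary part at most 1 in absolute value. On this set, $\phi'(u)$ and $\phi(u)/u$ are bounded. The holomorphic extensions of the gradient and of the read therefore have norms bounded independently of $d$.

By induction over tokens, there is $\tau_0>0$ such that the weights stay in this ball for complex $|\eta|\le2\tau_0/b$. Weights and reads are holomorphic on that disc, and the reads and weight displacements are bounded by a constant.

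By Cauchy's estimate, truncating the weights after order $p$ causes error $O(2^{-p})$ when $b\eta\le\tau_0$. This justifies the upper bounds quoted after Theorem 3.5.

**The lower bound.** Let $h=p(r,\sigma)+1$, and suppose $h<\log(1/\varepsilon)/(C\log d)$. Then

$$h\le d^{\delta/(4\sigma+4)}\qquad\text{and}\qquad\varepsilon<d^{-Ch}.$$

For large $d$, we have $N\ge4r$ and $N\ge d/(16nh)$. Use the reduction of Appendix A.6 with a fixed prime $Q\ge2^{4n}$. Its blocks have length at most some $b_*=d^{O(1)}$.

Put $R=\min(\tau,\tau_0)/b_*$ and $\eta_1=Rd^{-K}$, with $K\ge2$ to be chosen. All interpolation nodes lie in $(0,R/2]$. At these nodes, each read differs from its Taylor polynomial of degree $2h-1$ by $O((2hd^{-K})^{2h})$.

The weights in Lemma 5.1 and Proposition 5.2 have absolute sum $d^{O(h)}$. Together with (7), this bounds the error in $\bar x$ by

$$d^{K_0h}\big(\varepsilon d^{Kh}+d^{-Kh}\big),$$

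where $K_0\ge1$ does not depend on $K$ or $C$.

Take $K=K_0+1$, and take $C\ge2K$ large enough that $b_*\le d^C$. The error is then at most $2d^{-h}$, which is below $Q^{-h}/2$ for large $d$. So (8) gives

$$L=\Omega\big(d^{\sigma+1}/h^{\sigma+8}\big)=\Omega\big(d^{\sigma+1-11\delta/16}\big),$$

because $(\sigma+8)/(4\sigma+4)\le11/16$ for $\sigma\ge3$. For large $d$, this contradicts $L\le d^{\sigma+1-\delta}$. ∎
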